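# A short proof of the relation between T-Sylvester and Sylvester equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dopico, González, Kressner, and Simoncini associated a standard Sylvester equation with the T-Sylvester equation $AX+X^TB=C$, for nonsingular $A$ and $B$. They showed that if the standard equation has a unique solution, then this matrix is also the unique solution of the T-Sylvester equation. Their proof relies on the spectral criteria for the unique solvability of both equations. In this note, we prove their theorem using only the rules for sums, products, and transposes. The two equations describe the fixed points of a map $F$ and of $F\circ F$, and a unique fixed point of $F\circ F$ must be fixed by $F$. The proof needs no eigenvalues, Kronecker products, dimension count, or averaging, and it is valid for invertible $A$ and $B$ in any unital ring with involution.

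**Key words.** matrix equations, T-Sylvester equation, Sylvester equation, T-Stein equation, fixed point iteration

**AMS subject classification.** 15A24, 15A06, 65F10

## 1 Introduction

The subject of this note is the *T-Sylvester equation*

$$AX+X^TB=C, \tag{1.1}$$

with data $A,B,C\in\mathbb{R}^{n\times n}$ and unknown $X\in\mathbb{R}^{n\times n}$. In their work on projection methods for (1.1), Dopico, González, Kressner, and Simoncini related this equation, for nonsingular $A$ and $B$, to a standard and to a generalized Sylvester equation [7, Theorem 2.3]. This relation supports their use of low-rank approximations, and it is the theoretical result singled out in their conclusions. We therefore regard it as the main theorem of [7]. The proof given there is brief, but it depends on two substantial results. One is the spectral criterion for the unique solvability of Sylvester equations. The other is the criterion of Byers and Kressner [2, Lemma 5.10] for (1.1), stated in terms of the pencil $A-\lambda B^T$.

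Several related reductions are known. The closest to our argument is due to Zhou, Lam, and Duan [13, Proposition 1 and Theorem 1], who substitute the T-Stein equation $X=AX^TB+C$ into itself to obtain a standard Stein equation. The first two parts of [7, Theorem 2.3] can be deduced from their result. Their proof vectorizes both equations and compares the resulting linear systems through eigenvalues. Chiang extended this reduction to more general maps in place of the transpose [3], and treated (1.1) by elimination followed by a spectral criterion [4]. The vectorized approach was applied to (1.1) in [10], and to rectangular coefficients in [11].

In this work, we keep the idea of substituting the equation into itself, which we take from [13], but dispense with the subsequent analysis of linear systems. In its place we use a two-line observation about maps of arbitrary sets. This observation is familiar from the extension of Banach's fixed point theorem to maps with a contractive iterate; see, e.g., [1, 5]. Thus neither ingredient is new. Our contribution is to show that together they give a complete proof, with no solvability theory for either equation.

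Section 2 contains this proof and compares it with earlier ones. Sections 3 and 4 are not needed for it. They use the same map to derive the other three theorems proved in [7], one of them in a stronger form, without the criterion of [2].

**Notation.** We write $F^k$ for the $k$-fold composition of a map $F$. The column space, spectral radius, and spectral norm of a matrix $G$ are $\operatorname{range}(G)$, $\rho(G)$, and $\|G\|_2$. Its field of values is $\mathcal F(G)=\{x^*Gx: x\in\mathbb C^n,\ x^*x=1\}$. Finally, $\mathcal K_m(G,V)=\operatorname{range}([V,GV,\ldots,G^{m-1}V])$.

## 2 Preliminaries and relation to Sylvester equations

We begin with the classical observation mentioned above.

**Lemma 2.1.** *Let $F$ map a set into itself. If $X_0$ is the only fixed point of $F^2$, then $X_0$ is a fixed point of $F$, and $F$ has no other.*

*Proof.* Since $F^2(F(X_0))=F(F^2(X_0))=F(X_0)$, uniqueness gives $F(X_0)=X_0$. Any fixed point of $F$ is fixed by $F^2$, and so equals $X_0$. □

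We can now prove the main theorem.

**Theorem 2.2** ([7, Theorem 2.3])**.** *Let $A,B,C\in\mathbb R^{n\times n}$, with $A$ and $B$ nonsingular. Together with* (1.1), *consider the equations*

$$(B^{-T}A)X-X(A^{-T}B)=B^{-T}C-B^{-T}C^TA^{-T}B, \tag{2.1}$$

$$AXA^T-B^TXB=C-C^TA^{-T}B. \tag{2.2}$$

(a) *Every solution of* (1.1) *solves* (2.1).

(b) *If* (2.1) *has exactly one solution $X_0$, then* (1.1) *has exactly one solution, namely $X_0$.*

(c) *A matrix $X_0$ solves* (2.2) *if and only if $X_0A^T$ solves* (2.1). *Hence $X_0\mapsto X_0A^T$ is a bijection between the two solution sets.*

*Proof.* Solving (1.1) for the $X$ in its second term turns it into $X=F(X)$, where

$$F(X):=B^{-T}(C-AX)^T=B^{-T}C^T-B^{-T}X^TA^T. \tag{2.3}$$

Since $F(X)^T=(C-AX)B^{-1}$, we have

$$F^2(X)=B^{-T}C^T-B^{-T}(C-AX)B^{-1}A^T. \tag{2.4}$$

Multiplying the equation $F^2(X)=X$ on the right by the nonsingular matrix $A^{-T}B$ gives

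$$B^{-T}C^TA^{-T}B-B^{-T}C+B^{-T}AX=XA^{-T}B,$$

which is (2.1). So the solutions of (1.1) are the fixed points of $F$, and the solutions of (2.1) are the fixed points of $F^2$. Part (a) follows at once, and part (b) is Lemma 2.1.

For (c), put $X=X_0A^T$ in (2.1) and multiply on the left by $B^T$. The result is (2.2) for $X_0$, and both steps are reversible. □

Let us compare this with the earlier proofs. Parts (a) and (c) are direct substitutions in any approach. The real content of the theorem is the *existence* of a solution of (1.1) in part (b), which has been obtained in the following ways.

1. In [7], uniqueness for (2.1) is translated into the disjointness of the spectra of $B^{-T}A$ and $A^{-T}B$. A chain of spectral identities then shows that the spectrum of $A-\lambda B^T$ is reciprocal free, and existence is imported from [2]. None of these three steps occurs above.

2. In [13], Kronecker products and the commutation matrix bring the two equations into the forms $(I-\Upsilon)x=c$ and $(I-\Upsilon^2)x=(I+\Upsilon)c$. Uniqueness for the second shows that $1$ is not an eigenvalue of $\Upsilon^2$, hence not of $\Upsilon$. Existence follows because an injective square matrix is surjective. The same factorization of $I-\Upsilon^2$ underlies [10, 11]. One could omit the vectorization, but the argument would still rest on a dimension count.

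3. It is also shown in [13] that, in our notation, $\frac12(X+F(X))$ is fixed by $F$ whenever $X$ is fixed by $F^2$. This has the merit of applying without uniqueness, but it needs the affine structure of $F$ and division by $2$. For part (b) the construction is unnecessary, because $F(X_0)$ is already a solution of (2.1).

The next remark confirms that these tools are not present implicitly in our proof.

**Remark 2.3.** The proof of Theorem 2.2 uses only the ring axioms, the invertibility of $A$ and $B$, and the rules

$$(X+Y)^T=X^T+Y^T,\qquad (XY)^T=Y^TX^T,\qquad (X^T)^T=X.$$

It therefore applies without change to invertible $A,B$ in any unital ring with involution. This includes complex matrices with either transpose, matrices over fields of characteristic $2$, and bounded operators on a Hilbert space with the adjoint.

In contrast, the principles behind items 2 and 3 both fail already in the ring $\mathbb Z$ with $X^T=X$. For $A=B=C=1$, the map $X\mapsto AX+X^TB=2X$ is injective but not surjective. Moreover, (2.1) reads $0=0$, while (1.1) has no solution.

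**Remark 2.4.** The proof can also be read as a symmetry argument. The conditions $Y=F(X)$ and $X=F(Y)$ form the system

$$AX+Y^TB=C,\qquad AY+X^TB=C,$$

and eliminating $Y$ gives (2.1). Exchanging $X$ and $Y$ preserves the system, so a unique solution must have $X=Y$. Coupled systems of this kind have been used for (1.1) before; see [6, 9, 12].

## 3 Solvability of the compressed equation

From now on, $B$ is nonsingular but $A$ may be singular. The equivalence of (1.1) with $X=F(X)$ and the formula (2.4) remain valid. We write the latter as

$$F^2(X)=PXM^T+D, \tag{3.1}$$

where

$$P=B^{-T}A,\qquad M=AB^{-T},\qquad D=B^{-T}(C^T-CM^T).$$

Since $P=B^{-T}MB^T$, we have $\rho(P)=\rho(M)$. We will use the standard fact that $G^\ell\to0$ as $\ell\to\infty$ whenever $\rho(G)<1$ [8, Theorem 5.6.12].

**Lemma 3.1.** *If $B$ is nonsingular and $\rho(AB^{-T})<1$, then* (1.1) *has exactly one solution for each $C$.*

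*Proof.* If $H=PHM^T$, then $H=P^\ell H(M^T)^\ell\to0$, so $H=0$. Hence the square linear system $X-PXM^T=D$ has exactly one solution. By (3.1), $F^2$ has exactly one fixed point, and Lemma 2.1 applies. □

The projection methods of [7] solve a small T-Sylvester equation at each step. The next theorem gives a condition under which this is possible. Its reduction to a compression of $M$ is the one in [7], while Lemma 3.1 replaces the appeal to [2].

**Theorem 3.2** ([7, Theorem 4.1])**.** *Let $A,B\in\mathbb R^{n\times n}$, with $B$ nonsingular and $\mathcal F(AB^{-T})$ contained in the open unit disk. Let $V,W\in\mathbb R^{n\times p}$ have orthonormal columns and satisfy $\operatorname{range}(W)=\operatorname{range}(B^TV)$. Then each of the equations*

$$AX+X^TB=C,\qquad (W^TAV)Y+Y^T(V^TBW)=\tilde C$$

*is uniquely solvable for every right-hand side.*

*Proof.* Write $B^TV=WZ$ with $Z$ nonsingular, and set $\hat A=W^TAV$ and $\hat B=V^TBW$. Then $\hat B^T=Z$ and $\hat A=W^TMWZ$, so $\hat A\hat B^{-T}=W^TMW$.

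An eigenvalue of $M$ with unit eigenvector $x$ equals $x^*Mx$. An eigenvalue of $W^TMW$ with unit eigenvector $y$ equals $(Wy)^*M(Wy)$. Both numbers lie in $\mathcal F(M)$, so Lemma 3.1 applies to both equations. □

## 4 Relation to a fixed point iteration

For $C=C_1C_2^T$ with $C_1,C_2\in\mathbb R^{n\times r}$, the iterates studied in [7, Section 6] are

$$\tilde X_k=F^k(0),\qquad k=0,1,2,\ldots.$$

They are compared there with the block Krylov subspaces

$$\mathbb V_m=\mathcal K_m(P,B^{-T}[C_1,C_2]),\qquad \mathbb W_m=\mathcal K_m(M,[C_1,C_2]).$$

Let $\mathbb S_m=\mathbb V_m\otimes\mathbb W_m$ be the span of the matrices $vw^T$ with $v\in\mathbb V_m$ and $w\in\mathbb W_m$. According to [7, Theorem 6.1], $\tilde X_{m+1}\in\mathbb S_m$ for $m\ge2$. Advancing two steps at a time gives the following result, which contains that one because $m+1\le2m-1$ for $m\ge 2$.

**Theorem 4.1.** *If $B$ is nonsingular and $C=C_1C_2^T$, then $\tilde X_k\in\mathbb S_m$ for all $m\ge1$ and $0\le k\le 2m-1$.*

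*Proof.* The spaces $\mathbb S_m$ increase with $m$. The matrices $\tilde X_0=0$ and $\tilde X_1=B^{-T}C_2C_1^T$ lie in $\mathbb S_1$, and

$$D=B^{-T}C_2C_1^T-B^{-T}C_1(MC_2)^T\in\mathbb S_2.$$

Since $P(vw^T)M^T=(Pv)(Mw)^T$, formula (3.1) shows that $F^2$ maps $\mathbb S_m$ into $\mathbb S_{m+1}$ for $m\ge1$. By induction, $\tilde X_{2m-2}$ and $\tilde X_{2m-1}$ lie in $\mathbb S_m$, and so do all earlier iterates. □

The same formula gives the convergence of the iteration.

**Theorem 4.2** ([7, Theorem 6.2])**.** *If $B$ is nonsingular and $\rho(B^{-T}A)<1$, then* (1.1) *has a unique solution $X$, the iterates $\tilde X_k$ converge to $X$, and*

$$\|X-\tilde X_{2\ell}\|_2\le\|(B^{-T}A)^\ell\|_2\,\|(B^{-1}A^T)^\ell\|_2\,\|X\|_2,\qquad \ell=0,1,2,\ldots.$$

*Proof.* Lemma 3.1 provides the unique solution $X$. As $X$ is fixed by $F^2$, formula (3.1) yields

$$X-\tilde X_{2\ell+j}=P^\ell(X-\tilde X_j)(M^T)^\ell,\qquad j=0,1.$$

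The right-hand side tends to zero as $\ell\to\infty$. Taking norms for $j=0$ gives the bound. □

## 5 Conclusions

For nonsingular $A$ and $B$, the T-Sylvester equation and the Sylvester equation of [7] are the fixed point equations of one map and of its second iterate. This fact and Lemma 2.1 prove the relation between them, for real matrices and equally in any unital ring with involution. The same map yields the remaining theorems proved in [7], under their original hypotheses. The criterion of Byers and Kressner, which [7] quotes and which we have not reproved, is therefore not needed for any of these results.
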